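\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\nn}[1]{|\!|\!| #1 |\!|\!|}
\allowdisplaybreaks

\title[Dirichlet problems with tree-like solutions]{High-dimensional Dirichlet problems with smooth Barron boundary and data have tree-like solutions}
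\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Dirichlet problem for $-\Delta+V$ with $V\geq0$ on a domain $\{\rho>0\}\subseteq[-1,1]^d$, where $\nabla\rho\neq0$ on the boundary. We assume that $\rho$, $V$ and the data, together with at most eight of their derivatives and $|\nabla\rho|^2$, lie in a uniformly local tree-like space of ReLU networks with $L$ hidden layers. Then the solution lies in the tree-like space with $L+1$ hidden layers. Its norm in the space with $L+2$ hidden layers is at most polynomial in the dimension, the norms of these functions and the non-degeneracy constant of $\rho$. No convexity, symmetry or smallness is required. For $L=1$ and $d\geq23$, an example shows that some increase in depth is necessary.
\end{abstract}

\maketitle

\section{Introduction}

Neural networks have become a standard ansatz for partial differential equations in dimensions where grids are useless. To justify this choice, one needs a regularity theory. The solution should belong to a function space in which networks are efficient, and its norm should not be exponentially large in the dimension. E and Wojtowytsch \cite{source} proposed Barron space $\W^1$ and the tree-like spaces $\W^L$ of networks with $L$ hidden layers for this purpose. They asked whether a solution inherits the property of being a network from the data, and how many layers have to be added.

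For several equations on the whole space, they gave an answer. On bounded domains they found three obstacles.
\begin{enumerate}
\item A harmonic function on the ball with Barron boundary values need not be a Barron function.
\item The natural next conjecture, that Barron boundary values on a domain with Barron boundary lead to a tree-like solution of some depth, fails at re-entrant corners.
\item The usual tools of boundary regularity, changes of coordinates and partitions of unity, do not preserve Barron space.
\end{enumerate}
As possible remedies they suggested a smoother scale of spaces and the use of deeper networks.

In this article, we show that the two remedies together suffice. We consider
\begin{equation}\label{eq pde}
-\Delta u+Vu=f\quad\text{in }\Omega=\{\rho>0\}\subseteq[-1,1]^d,\qquad u=g\quad\text{on }\partial\Omega,
\end{equation}
where $V\geq0$ and $\nabla\rho\neq0$ on $\partial\Omega$. We assume that $\rho$ and $g$ with eight derivatives, $V$ and $f$ with six derivatives, and $|\nabla\rho|^2$ lie in $\W^L$, uniformly on all translates of the cube. The number of derivatives does not depend on $d$. Theorem \ref{theorem main} states that
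\begin{enumerate}
\item $u\in\W^{L+1}(\overline\Omega)$, and
\item the norm of $u$ in $\W^{L+2}(\overline\Omega)$ is bounded by a polynomial in $d$, the norms of the data and the non-degeneracy constant of $\rho$.
\end{enumerate}
For smooth Barron data, the solution is thus exactly an infinitely wide network with three hidden layers and polynomial path norm. The domain may be non-convex and have many holes.

The proof avoids changes of coordinates and evaluates the data only at translates $x+v$ of the input, which costs no depth. All information about the boundary is then contained in the quotient of the Dirichlet heat kernel by the free heat kernel. For short times, we represent this quotient with one additional layer. The elliptic problem involves products of polynomially many such quotients, and multiplying their norms would give an exponential bound. However, the quotient is a probability. We use this to turn the product into the exponential of a sum with non-positive real part, which one more layer computes at polynomial cost.

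The rest of the introduction discusses related work and recalls the function spaces. Section \ref{section main} contains the main result and examples. We construct an algebra of networks in Section \ref{section algebra}, study short times in Section \ref{section short} and finish the proof in Section \ref{section long}. Section \ref{section depth} shows that depth has to be added. Two direct calculations are postponed to the appendix.

\subsection{Previous work}

Most regularity results in network spaces rely on the Fourier transform. They cover the Neumann problem on a cube \cite{llw} as well as Schr\"odinger and second order elliptic equations on the whole space \cite{cllz,chyz}. See also \cite{cll} for approximation results.

The works closest to ours are \cite{vw} and \cite{woj26}. The first treats the Dirichlet problem on a half-space for powers of ReLU. The second shows that harmonic functions with Barron boundary values are in general not Lipschitz continuous, and therefore not tree-like. It also constructs $\eps$-approximations with Barron norm of order $|\log\eps|$ on half-spaces and planar rectangles. Both works use explicit solutions for flat boundaries.

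A second line of research approximates solutions directly. The networks in \cite{gh,bclpz} emulate the walk-on-spheres algorithm, and those in \cite{mlr} emulate gradient descent in a function space. Every step of the algorithm consumes layers, so the depth grows as the error decreases.

Compared to these results, we obtain the following for smooth data.
\begin{enumerate}
\item The solution itself lies in a network space, on a general curved domain. Classical regularity theory yields this only if the number of derivatives grows with $d$.
\item Neither the depth nor the path norm of approximating networks depends on the accuracy. The depth is also independent of the dimension.
\end{enumerate}

Several ingredients are classical. We use Levi's parametrix method \cite{friedman}, starting from the half-space approximation for the exit probability of a Brownian bridge, which is familiar from the simulation of killed diffusions \cite{baldi,gobet}. Our algebra is modelled on the product rule for Fourier integrals in \cite[Section IX]{barron}. The norms near the boundary imitate weighted Schauder norms \cite{gt}.

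\subsection{A brief review of tree-like function spaces}

Let $\sigma(s)=\max\{s,0\}$ and let $K\subseteq[-1,1]^d$ be compact. Following \cite{deep}, $\W^0(K)$ is the space of affine functions $w^Tx+b$ with norm $|w|_{\ell^1}+|b|$. The unit ball of $\W^L(K)$ is the closed convex hull in $C^0(K)$ of the functions $\pm\sigma(h)$ with $\|h\|_{\W^{L-1}(K)}\leq1$. The space $\W^1$ is Barron space, and it contains all smooth functions. We recall the following facts from \cite{deep}.
\begin{enumerate}
\item The norm of $\W^L$ bounds the supremum and the Lipschitz constant, and $\|h\|_{\W^{L+1}}\leq2\|h\|_{\W^L}$.
\item Let $h\in\W^L(K)$, $m\in\mathbb N$ and let $\P$ be a probability measure on $K$. There is a ReLU network $h_m$ with $L$ hidden layers of widths $m^L,\dots,m$ and path norm at most $\|h\|_{\W^L}$ such that $\|h-h_m\|_{L^2(\P)}\leq3L\,\|h\|_{\W^L}\,m^{-1/2}$.
\item The Rademacher complexity of the unit ball of $\W^L(K)$ on $N$ points is at most $2^L\sqrt{2\log(2d+2)/N}$.
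\end{enumerate}
For the data we use translation-invariant versions. For $h:\R^d\to\R$, set
\[
\|h\|_{X^L}=\sup_{v\in\R^d}\|h(\cdot+v)\|_{\W^L([-1,1]^d)},\qquad \|h\|_{X^{L,k}}=\max_{|\alpha|\leq k}\|\partial^\alpha h\|_{X^L}.
\]

We record two elementary observations. For $|s|\leq n$, Taylor's formula reads
\[
\Phi(s)=\Phi(0)+\Phi'(0)s+\int_0^n\big[\Phi''(\tau)\sigma(s-\tau)+\Phi''(-\tau)\sigma(-s-\tau)\big]\d\tau.
\]
With $n=\|h\|_{\W^L}$ it gives
\begin{equation}\label{eq cos}
\|\cos(h+c)\|_{\W^{L+1}}\leq1+2n+3n^2\leq3\big(1+\|h\|_{\W^L}\big)^2\qquad\text{for all }c\in\R.
\end{equation}
Next, assume that the unit ball of a norm is closed in the topology of pointwise convergence. This holds for all norms of network type in this article. If $F_\omega(x)$ is integrable in $\omega$ for every $x$, the Hahn--Banach theorem shows that
\begin{equation}\label{eq integral}
\|F_\omega\|\leq m(\omega)\text{ for all }\omega\qquad\Longrightarrow\qquad\Big\|\int F_\omega\d\omega\Big\|\leq\int m(\omega)\d\omega .
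\end{equation}

\section{The Dirichlet problem on domains with tree-like boundary}\label{section main}

A solution of \eqref{eq pde} is a function $u\in C^0(\overline\Omega)$ which attains the boundary values and satisfies the equation in the sense of distributions. It is unique by the maximum principle.

\begin{theorem}\label{theorem main}
There is an absolute constant $C$ with the following property. Let $L\geq1$ and $M\geq\max\{d,2\}$, and let $\Omega=\{\rho>0\}$ be a non-empty subset of $[-1,1]^d$. Assume that
\[
\|\rho\|_{X^{L,8}}\leq M,\qquad\big\||\nabla\rho|^2\big\|_{X^L}\leq M,\qquad\|V\|_{X^{L,6}}\leq M
\]
and that
\begin{equation}\label{eq nondegenerate}
\rho+|\nabla\rho|^2\geq\frac1M,\qquad V\geq0\qquad\text{on }\overline\Omega.
\end{equation}
If $f\in X^{L,6}$ and $g\in X^{L,8}$, then the solution of \eqref{eq pde} lies in $\W^{L+1}(\overline\Omega)$, and
\begin{equation}\label{eq main}
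\|u\|_{\W^{L+2}(\overline\Omega)}\leq M^C\big[\|f\|_{X^{L,6}}+\|g\|_{X^{L,8}}\big].
\end{equation}
\end{theorem}

The facts recalled above have an immediate consequence.

\begin{corollary}
In the setting of Theorem \ref{theorem main}, denote the right hand side of \eqref{eq main} by $R$. For every probability measure $\P$ on $\overline\Omega$ and every $m\in\mathbb N$, there is a ReLU network $u_m$ with $L+2$ hidden layers, width at most $m^{L+2}$ and path norm at most $R$ such that
\[
\|u-u_m\|_{L^2(\P)}\leq\frac{3(L+2)R}{\sqrt m}.
\]
The solution and all $u_m$ belong to one class whose Rademacher complexity on $N$ points is at most $2^{L+2}R\sqrt{2\log(2d+2)/N}$.
\end{corollary}

\begin{example}
The norms in Theorem \ref{theorem main} are controlled in the usual models for smooth data.
\begin{enumerate}
\item Let $h(x)=\int e^{i\xi^Tx}\mu(\mathrm d\xi)$ be real and set $[h]_s=\int(1+|\xi|_{\ell^1})^s\,|\mu|(\mathrm d\xi)$. By \eqref{eq cos}, $\|h\|_{X^{1,k}}\leq3[h]_{k+2}$ and $\||\nabla h|^2\|_{X^1}\leq3[h]_3^2$. Spectral Barron functions of order ten are therefore admissible with $L=1$.
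\item Let $h$ be a $\tanh$-network with $L$ hidden layers of any width. Assume that the incoming weights of every neuron, and the output weights and bias, have $\ell^1$-norm at most $B\geq2$. Then $\partial^\alpha h$ for $|\alpha|\leq8$ and $|\nabla h|^2$ are linear combinations of products of at most $C_L$ factors $\tanh^{(j)}(\text{pre-activation})$, with coefficients of total size at most $dB^{C_L}$. Each product is a smooth function of at most $C_L$ networks with $L-1$ hidden layers. Both $\|h\|_{X^{L,8}}$ and $\||\nabla h|^2\|_{X^L}$ are thus at most $dB^{C_L'}$.
\item The unit ball is described by $\rho(x)=e^{-|x|^2}-e^{-1}$, with $L=1$ and $M$ polynomial in $d$. Subtracting $N$ narrow, well separated Gaussians of width $\tau$ centred in $\{|x|<1/2\}$ cuts $N$ holes into the ball. The constant $M$ remains polynomial in $d$, $N$ and $1/\tau$.
\end{enumerate}
\end{example}

\begin{remark}
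The exponent $C$ is large, and we have not tried to minimize the number of derivatives. Some smoothness of both the boundary and $g$ is necessary, since $u$ need not be Lipschitz continuous otherwise \cite{source,woj26}. The assumption on $|\nabla\rho|^2$ can be dropped at the price of one more layer, because $\||\nabla\rho|^2\|_{X^{L+1}}\leq CdM^2$ by Lemma \ref{lemma algebra} below.
\end{remark}

\section{An algebra of networks}\label{section algebra}

From now on, $C$ denotes an absolute constant which may change from line to line. We need a subspace of $X^{L+1}$ which contains $X^L$ and is closed under products. For $0<\eps\leq1$, let $\A^L_\eps$ be the space of complex functions on $\R^d$ whose unit ball is the pointwise closure of the absolutely convex hull of
\begin{equation}\label{eq atoms}
\frac{e^{ih}}{(1+\eps\|h\|_{X^L})^2},\qquad h\in X^L.
\end{equation}
We denote its norm by $\nn{\cdot}_\eps$. The parameter $\eps$ is a length scale: a smooth profile of $\rho/\eps$ has a norm which is bounded independently of $\eps$. For $D\subseteq\R^d$, we write $\nn{F}_{\eps,D}$ for the smallest norm of a function which agrees with $F$ on $D$.

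\begin{lemma}\label{lemma algebra}
\begin{enumerate}
\item $\A^L_\eps$ is a Banach algebra. Its norm bounds the supremum and is invariant under translation and conjugation. For $\eps\leq\eps'\leq1$ we have
\[
\nn{F}_\eps\leq\nn{F}_{\eps'}\leq(\eps'/\eps)^2\,\nn{F}_\eps.
\]
\item $\|\Re F\|_{X^{L+1}}\leq3\eps^{-2}\nn{F}_\eps$ and $\|F\|_{\A^{L+1}_{\eps/2}}\leq\nn{F}_\eps$.
\item Let $m\leq3$ and $B\geq2$. If $\eps\|h_j\|_{X^L}\leq B$, and $\Phi$ is supported in $[-B,B]^m$ with $\|\Phi\|_{C^6}\leq B$, then $\nn{\Phi(h_1,\dots,h_m)}_\eps\leq B^C$. In particular, $\nn{h}_1\leq C\|h\|_{X^L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions \eqref{eq atoms} are bounded by $1$ and $\eps^{-1}$-Lipschitz. The unit ball is therefore compact under locally uniform convergence, and the space is complete. The other claims in (1) and (2) only have to be checked for the functions \eqref{eq atoms}. They follow from $1+\eps\|h+h'\|\leq(1+\eps\|h\|)(1+\eps\|h'\|)$, from \eqref{eq cos} and from $\|h\|_{X^{L+1}}\leq2\|h\|_{X^L}$. Fourier inversion and \eqref{eq integral} yield
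\begin{equation}\label{eq fourier}
\nn{\Phi(h_1,\dots,h_m)}_\eps\leq\int_{\R^m}|\widehat\Phi(s)|\,\Big(1+\eps\sum_j|s_j|\,\|h_j\|_{X^L}\Big)^2\d s
\end{equation}
for any $m$. This implies (3), since $|\widehat\Phi(s)|\leq CB^4(1+|s|)^{-6}$. For the last claim, normalize $\|h\|_{X^L}=1$ and take $\Phi(s)=s$ on $[-1,1]$.
\end{proof}

We also apply (3) on a set $D$ on which $(h_1,\dots,h_m)$ takes values in a box of size $B$. It then suffices to bound the derivatives of $\Phi$ on the $1/B$-neighbourhood of the box, since we may multiply by a cut-off function. For example, the function
\[
a=\rho+|\nabla\rho|^2
\]
takes values in $[1/M,2M]$ on $\overline\Omega$, so $\nn{1/a}_{1,\Omega}\leq M^C$.

\section{The heat kernel for short times}\label{section short}

We work under the assumptions of Theorem \ref{theorem main} and write $\cL=-\Delta+V$. We use two parameters
\[
\lambda=M^{C_0},\qquad\theta=\lambda^{-6}.
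\]
Here $1/\lambda$ is the typical length of a time step and $\theta$ is the thickness of a boundary layer. The letter $A$ denotes quantities of the form $(M\log\lambda)^C$ with $C$ independent of $C_0$. Only finitely many of them occur, and $\log\lambda\leq C_0M$. We can therefore fix the absolute constant $C_0$ so large that
\begin{equation}\label{eq choice}
A\leq\lambda^{1/100}
\end{equation}
for all of them, and that $\lambda$ exceeds any absolute constant needed below.

Fix a smooth function $\eta_0:\R\to[0,1]$ with $\eta_0=0$ on $(-\infty,1]$ and $\eta_0=1$ on $[2,\infty)$. Set
\[
\eta=\eta_0(\rho/\theta),\qquad\chi=1-\eta_0^2,\qquad\chi_\ell=\chi(\rho/\ell),\qquad\text{so that }\eta^2=1-\chi_\theta.
\]

\subsection{Removing a source near the boundary}

Extending a source by zero outside of $\Omega$ creates a jump. The first lemma allows us to replace any source by one which vanishes to third order.

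\begin{lemma}\label{lemma taylor}
For $0<\ell\leq1$ there are differential operators
\[
T_\ell=\ell^2\sum_{|\alpha|\leq4}c_\alpha\,(\ell\partial)^\alpha,\qquad N_\ell=\Big(\frac\rho\ell\Big)^3\sum_{|\alpha|\leq6}c_\alpha'\,(\ell\partial)^\alpha
\]
such that $\cL T_\ell\phi=\chi_\ell\phi-N_\ell\phi$ in $\Omega$ for all $\phi\in C^6(\overline\Omega)$. All coefficients are continuous on $\overline\Omega$ and vanish where $\rho\geq2\ell$. The $c_\alpha$ vanish on $\partial\Omega$, and
\[
\sum_\alpha\nn{c_\alpha}_{\ell,\Omega}+\sum_\alpha\nn{c_\alpha'}_{\ell,\Omega}\leq M^C.
\]
\end{lemma}

The proof is given in the appendix.

\subsection{An approximate heat kernel}

A \emph{kernel} is a function $K_t(x,y)$ of $t>0$ and $x,y\in\Omega$, extended by zero. We write
\begin{align*}
(K*K')_t(x,y)&=\int_0^t\int_\Omega K_\tau(x,w)\,K'_{t-\tau}(w,y)\d w\d\tau,\\
\widehat K\phi(x)&=\int_0^\infty e^{-\lambda t}\int_\Omega K_t(x,y)\,\phi(y)\d y\d t,
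\end{align*}
so that $\widehat{K*K'}=\widehat K\widehat{K'}$. A function written in front of a kernel is evaluated at $x$. Throughout, we abbreviate
\[
v=y-x,\qquad z=\frac v{\sqrt t},\qquad\xi=\frac{\rho(x)}{\sqrt t},\qquad\zeta=\frac{\rho(y)}{\sqrt t},\qquad\Lambda=M(\log\lambda)(1+|z|)(1+t).
\]
\emph{Differential operators act on $x$ with $y$ fixed. Norms are then taken in $x$ with $t$ and $v$ fixed}, on subsets of $\Omega_v=\Omega\cap(\Omega-v)$.

Let $p_t(v)=(4\pi t)^{-d/2}e^{-|v|^2/4t}$ be the free heat kernel, and let $\bar p_t=p_{\kappa t}$ with $\kappa=1+\frac1{100d}$. Since $\kappa^{d/2}\leq2$ and $d\leq M$, we have
\begin{equation}\label{eq gauss}
\Lambda^Cp_t(v)\leq Ae^t\,\bar p_t(v),\qquad\gamma:=\frac{\bar p_t(v)}{p_t(v)}\leq\exp\Big(\frac{|z|^2}{400d}\Big).
\end{equation}
Let $P_t$ be the Dirichlet heat kernel of $\cL$ in $\Omega$. As $V\geq0$, the maximum principle gives
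\begin{equation}\label{eq domination}
0\leq P_t(x,y)\leq p_t(v).
\end{equation}
We approximate $P$ by a kernel $q$ and denote the error by $S$:
\[
\cE=\exp\Big(-\frac{\xi\zeta}{a(y)}\Big),\qquad q_t(x,y)=p_t(v)\,(1-\cE),\qquad S=-(\partial_t+\cL)\,q.
\]
For the remainder of this section, $\ell=\min\{\theta,\sqrt t\}$.

\begin{lemma}\label{lemma parametrix}
\begin{enumerate}
\item There are functions $h_j$ with $\nn{h_j}_{1,\Omega_v}\leq\Lambda^C$ such that
\[
S_t=t^{-1/2}p_t\,\cE\,(h_1\zeta+h_2\zeta^2+h_3\zeta^3)-Vq_t.
\]
Furthermore, $q_t+\sqrt t\,|S_t|\leq\Lambda^C\min\{1,\zeta\}\,p_t$.
\item Let $\Sigma=\{x\in\Omega_v:\rho(x)\leq2\ell\}$. For $|\alpha|\leq6$,
\[
\nn{(\ell\partial)^\alpha(S_t+\lambda q_t)}_{\ell,\Sigma}\leq\Lambda^Ct^{-1/2}p_t(v).
\]
\item If $\phi$ is bounded, then $\widehat q\phi$ is continuous on $\overline\Omega$, vanishes on $\partial\Omega$ and satisfies $(\lambda+\cL)\widehat q\phi=\phi-\widehat S\phi$. Moreover, $P=q+P*S$ almost everywhere.
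\end{enumerate}
\end{lemma}

This is also proved in the appendix. We now apply Lemma \ref{lemma taylor} to $S+\lambda q$ and define
\begin{align*}
G&=q+T_\ell(S+\lambda q),\\
Z&=(1-\chi_\ell)S+\lambda(\chi_\theta-\chi_\ell)q+N_\ell(S+\lambda q).
\end{align*}
By Lemma \ref{lemma parametrix}(2) and \eqref{eq gauss}, the new terms are integrable against $e^{-\lambda t}\d y\d t$, uniformly in $x$. For bounded $\phi$, the function $\widehat G\phi$ is thus continuous on $\overline\Omega$ and vanishes on $\partial\Omega$. Since $(1-\chi_\ell+N_\ell)(S+\lambda q)=Z+\lambda\eta^2q$, we obtain
\begin{equation}\label{eq G}
\cL\widehat G\phi=\phi-\widehat Z\phi-\lambda\eta^2\,\widehat q\phi.
\end{equation}

\subsection{A weighted space of sources}

Fix a non-negative $\beta\in C_c^\infty(1/2,2)$ with $\sum_r\beta(s/r)=1$ for $s>0$, where $r$ runs through the integer powers of two. Set $\beta_r=\beta(\rho/r)$ and $r_*=\min\{r,\theta\}$. Let $Y$ be the Banach space of functions on $\Omega$, extended by zero, for which
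\[
\|\phi\|_Y=\sum_r\Big(\frac\theta{r_*}\Big)^2\,\nn{\beta_r\phi}_{r_*}
\]
is finite. Only layers with $r<2M$ contribute, and at most $C\log\lambda$ of them satisfy $r\geq\theta/2$. Lemma \ref{lemma algebra} therefore implies
\begin{equation}\label{eq Y}
\nn{\phi}_\theta\leq\|\phi\|_Y,\qquad\|F\phi\|_Y\leq\nn{F}_{\theta,\Omega}\,\|\phi\|_Y,\qquad\|\eta\|_Y\leq A.
\end{equation}
To a kernel $K$ we associate the weighted translations
\[
K_{t,v}\phi(x)=K_t(x,x+v)\,\phi(x+v).
\]
They satisfy $\widehat K=\iint e^{-\lambda t}K_{t,v}\d v\d t$ and $(K*K')_{t,v}=\int_0^t\int K_{\tau,w}K'_{t-\tau,v-w}\d w\d\tau$.

\begin{lemma}\label{lemma whitney}
We have $|Z_t|\leq At^{-1/2}e^t\bar p_t(v)$ and
\begin{align*}
\|Z_{t,v}\phi\|_Y+\nn{G_{t,v}\phi}_{\theta,\Omega}&\leq At^{-1/2}e^t\,\bar p_t(v)\,\|\phi\|_Y,\\
\|\eta\,q_{t,v}\phi\|_Y&\leq Ae^t\,\bar p_t(v)\,\|\phi\|_Y.
\end{align*}
The function $k^0=\eta(x)\eta(y)(1-\cE)$ satisfies $\nn{\Phi(k^0)}_\theta\leq A\|\Phi\|_{C^6}$ for all $\Phi\in C^6[0,1]$.
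\end{lemma}

\begin{proof}
For powers of two $r,r'$, set $b(x)=\beta_{r'}(x)\beta_r(x+v)$ and $\eps=\min\{r_*,r_*'\}$. Since $|\rho(x)-\rho(y)|\leq\Lambda\sqrt t$, the function $b$ vanishes identically unless
\begin{equation}\label{eq compatible}
r\leq4r'+2\Lambda\sqrt t\qquad\text{and}\qquad r'\leq4r+2\Lambda\sqrt t.
\end{equation}

\emph{Step 1: One pair of layers.} Let $\mu=rr'/t$. By \eqref{eq compatible}, $r/\sqrt t\leq2\Lambda+2\sqrt\mu$. In the variables $s=(\rho(x)/r',\rho(y)/r,a(y))$ we have
\[
b\,\zeta^j\cE=\beta(s_1)\,\beta(s_2)\,\Big(\frac{rs_2}{\sqrt t}\Big)^j\exp\Big(-\frac{\mu s_1s_2}{s_3}\Big).
\]
For $s_1,s_2\geq1/2$ and $\frac1{2M}\leq s_3\leq4M$, the exponential is at most $e^{-\mu/16M}$ and absorbs all powers of $\mu$. Lemma \ref{lemma algebra}(3) gives $\nn{b\zeta^j\cE}_\eps\leq\Lambda^C$ for $0\leq j\leq3$. Hence
\begin{equation}\label{eq box}
\nn{b\,q_t}_\eps+\sqrt t\,\nn{b\,S_t}_\eps\leq\Lambda^Cp_t(v).
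\end{equation}
In the same variables, the derivatives of $k^0$ up to order six are bounded by $M^C$. Thus $\nn{b\,[\Phi(k^0)-\Phi(0)]}_\eps\leq M^C\|\Phi\|_{C^6}$. This function vanishes unless $r,r'\geq\theta/2$, and summing over these $C(\log\lambda)^2$ pairs proves the claim about $k^0$.

Next we show that
\begin{equation}\label{eq box 2}
\nn{b\,\eta\,q_t}_\eps+\sqrt t\,\nn{b\,Z_t}_\eps\leq\Lambda^C\min\{1,r'/\ell\}^3\,p_t(v).
\end{equation}
On the support of $\beta_{r'}$, each of the functions $\chi_\ell$, $\chi_\theta$ and $\eta$ is a function of $\rho/r'$ with bounded derivatives. The kernel $\eta q$ and the first two terms of $Z$ vanish there unless $r'>\ell/2$. The second term of $Z$ also vanishes unless $\sqrt t<\theta$, in which case $\lambda\leq t^{-1/2}$. These contributions are covered by \eqref{eq box}. The third term of $Z$ vanishes unless $r'<4\ell$. For it we use $\nn{\beta_{r'}(\rho/\ell)^3}_\eps\leq M^C(r'/\ell)^3$, Lemma \ref{lemma taylor} and Lemma \ref{lemma parametrix}(2), noting that $\eps\leq4\ell$. This proves \eqref{eq box 2}. The pointwise bound for $Z$ follows, since every point lies in at most two layers.

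\emph{Step 2: Summation.} Let $K$ be $\eta q$ or $\sqrt t\,Z$. We write $\beta_r\phi=(\beta_{r/2}+\beta_r+\beta_{2r})\beta_r\phi$, multiply in $\A^L_\eps$ and change the scale from $\eps$ to $r_*'$. By \eqref{eq box 2},
\[
\|K_{t,v}(\beta_r\phi)\|_Y\leq\Lambda^Cp_t(v)\,\Big(\frac\theta{r_*}\Big)^2\nn{\beta_r\phi}_{r_*}\sum_{r'}\max\Big\{1,\frac{r_*}{r_*'}\Big\}^2\min\Big\{1,\frac{r'}\ell\Big\}^3.
\]
The sum extends over those $r'<2M$ which satisfy \eqref{eq compatible} with one of $r/2,r,2r$ in place of $r$. For them, $r_*\leq C\Lambda\max\{r_*',\ell\}$. The terms with $r'<\ell$ are therefore bounded by $C\Lambda^2r'/\ell$, and their sum by $C\Lambda^2$. Each of the other terms is at most $C\Lambda^2$, and it remains to count them. At most $C\log\lambda$ have $r'\geq\theta$. If $\ell\leq r'<\theta$, then $\ell=\sqrt t$, and either $r'\leq4\Lambda\ell$ or $r'$ is comparable to $r$. This leaves at most $C\log\Lambda$ terms. The whole sum is bounded by $\Lambda^C$. Summing over $r$ and using \eqref{eq gauss} proves the estimates for $Z$ and $\eta q$.

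\emph{Step 3: The kernel $G$.} By Lemmas \ref{lemma taylor} and \ref{lemma parametrix}(2), $\nn{G_t-q_t}_{\ell,\Omega_v}\leq\Lambda^C\ell^2t^{-1/2}p_t(v)$. The factor $\ell^2$ pays for the change of scale from $\ell$ to $\theta$, so this part is controlled by \eqref{eq Y}.

For $q$ it suffices to show that $\nn{1-\cE}_{r_*,D}\leq\Lambda^C$ on $D=\{x\in\Omega:\beta_r(x+v)\neq0\}$. We can then multiply by $(\beta_r\phi)(\cdot+v)$, change the scale to $\theta$ and sum over $r$. If $r\leq4\Lambda\sqrt t$, then $\xi$ and $\zeta$ take values in $[0,9\Lambda]$ on $D$, and $r_*\|\rho/\sqrt t\|_{X^L}\leq4M\Lambda$. Lemma \ref{lemma algebra}(3) applies in the variables $(\xi,\zeta,a(y))$. If $r>4\Lambda\sqrt t$, then $r/4\leq\rho\leq3r$ on $D$, and we use \eqref{eq box} for a bounded number of pairs of layers.
\end{proof}

\subsection{The parametrix series}

We remove the error $Z$ from \eqref{eq G} by setting
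\[
\Psi=\sum_{n\geq1}Z^{*n},\qquad U=G+G*\Psi,\qquad Q=q+q*\Psi.
\]

\begin{lemma}\label{lemma series}
For bounded $\phi$, the function $\widehat U\phi$ is continuous on $\overline\Omega$, vanishes on $\partial\Omega$ and satisfies
\begin{equation}\label{eq U}
\cL\widehat U\phi=\phi-\lambda\eta^2\,\widehat Q\phi.
\end{equation}
Furthermore,
\begin{align}
\|\Psi_{t,v}\phi\|_Y+\nn{U_{t,v}\phi}_{\theta,\Omega}&\leq At^{-1/2}e^{At}\,\bar p_t(v)\,\|\phi\|_Y,\label{eq series 1}\\
\|\eta\,(Q-q)_{t,v}\phi\|_Y&\leq A\sqrt t\,e^{At}\,\bar p_t(v)\,\|\phi\|_Y,\label{eq series 2}\\
|Q_t-P_t|&\leq A\sqrt\theta\,e^{At}\,\bar p_t(v)\qquad\text{almost everywhere}.\label{eq series 3}
\end{align}
\end{lemma}

\begin{proof}
The kernels $\bar p_t$ form a convolution semigroup. By Lemma \ref{lemma whitney}, \eqref{eq integral} and induction, both $|Z^{*n}_t|$ and the operator norm of $Z^{*n}_{t,v}$ on $Y$ are at most
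\[
\frac{(A\sqrt\pi)^n\,t^{n/2-1}}{\Gamma(n/2)}\,e^t\,\bar p_t(v).
\]
The sum over $n$ is bounded by $At^{-1/2}e^{At}\bar p_t(v)$ with a larger $A$. One more convolution gives \eqref{eq series 1} and \eqref{eq series 2}. All Laplace transforms converge by \eqref{eq choice}. Since $\Psi=Z+Z*\Psi$, applying \eqref{eq G} to $\phi+\widehat\Psi\phi$ yields \eqref{eq U}.

The same identity for $\Psi$ and $q=P-P*S$ show that
\[
Q-P=P*D,\qquad\text{where }D=(Z-S)+(Z-S)*\Psi.
\]
The kernel $D$ is bounded by $At^{-1/2}e^{At}\bar p_t$ and vanishes for $\rho(x)\geq2\theta$. In the convolution, we thus only need $P_t(x,y)$ for $\rho(y)\leq2\theta$. There $\min\{1,\zeta\}\leq\sqrt{2\theta}\,t^{-1/4}$, so by Lemma \ref{lemma parametrix} and \eqref{eq domination}
\[
P_t\leq q_t+(p*|S|)_t\leq A\sqrt\theta\,t^{-1/4}e^{At}\,\bar p_t.
\]
Convolving this with the bound for $D$ proves \eqref{eq series 3}.
\end{proof}

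\section{From short times to the elliptic problem}\label{section long}

By \eqref{eq U}, it remains to invert $I-\lambda\eta^2\widehat Q$. We split the factor $\eta^2$ and study the operator $\K F=\lambda\eta\,\widehat Q(\eta F)$. It can be written as
\[
\K F(x)=\E\big[k_{t,v}(x)\,F(x+v)\big],\qquad k_{t,v}(x)=\eta(x)\,\eta(x+v)\,\frac{Q_t(x,x+v)}{p_t(v)},
\]
where the pair $(t,v)$ is random with density $\lambda e^{-\lambda t}p_t(v)$. Then $t$ is exponentially distributed and independent of $z\sim N(0,2I)$.

A random walk with these steps leaves the cube after $O(\lambda)$ steps. We can therefore afford to lose a factor $1+o(1/\lambda)$ per step. The norm of $k_{t,v}$ is far too large for this, but its supremum is not. We pass to logarithms to exploit the difference. Since $k_{t,v}$ has zeros, we first write it as the real part of a function without zeros.

\begin{lemma}\label{lemma step}
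Let $\delta=\lambda^{-2}$. There is a measurable function $m(t,v)\geq0$ with $\E\,\sigma(m-1)\leq3\delta$ such that for every $(t,v)$ one of the following holds.
\begin{enumerate}
\item $k_{t,v}=m\,\Re e^{\Theta}$ for a function $\Theta$ with $\Re\Theta\leq0$ and $\nn{\Theta}_\theta\leq\lambda$.
\item $\nn{k_{t,v}}_\theta\leq m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $k=k_{t,v}=k^0+k^1$ with $k^0$ as in Lemma \ref{lemma whitney}, and recall $\gamma$ from \eqref{eq gauss}. By \eqref{eq Y} and \eqref{eq series 2} with $\phi=\eta$,
\begin{equation}\label{eq k1}
\nn{k^1}_\theta\leq A\sqrt t\,e^{At}\gamma,\qquad\text{and thus}\qquad\nn{k}_\theta\leq Ae^{At}\gamma.
\end{equation}
In particular $k$ is continuous. By \eqref{eq domination} and \eqref{eq series 3}, the following holds for all $(t,v)$ outside of a null set:
\begin{equation}\label{eq range}
\operatorname{dist}\big(k(x),[0,1]\big)\leq A\sqrt\theta\,e^{At}\gamma\qquad\text{for all }x\in\R^d.
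\end{equation}
Call $(t,v)$ good if it lies outside of this null set, $t\leq\lambda^{-3/4}$ and $\gamma\leq\lambda^{1/4}$.

For a good pair, \eqref{eq choice}, \eqref{eq k1} and \eqref{eq range} show that $\nn{k^1}_\theta\leq\lambda^{-1/10}$ and $-\delta\leq k\leq1+\delta$. Set $m=1+2\delta$ and
\[
\omega(s)=s+i(1-s).
\]
Then $k=\Re\omega(k)$ and $|\omega(k)|\leq|k|+|1-k|\leq m$. On $[0,1]$, the function $\omega$ takes values in the first quadrant and $|\omega|\geq1/\sqrt2$. By Lemma \ref{lemma whitney}, the functions $\log\omega(k^0)$ and $1/\omega(k^0)$ have norm at most $A$. We factor
\[
\omega(k)=\omega(k^0)\,(1+h),\qquad h=\frac{(1-i)\,k^1}{\omega(k^0)},\qquad\nn{h}_\theta\leq\frac12.
\]
The power series of $\log(1+h)$ converges in $\A^L_\theta$. Hence (1) holds with $\Theta=\log\omega(k^0)+\log(1+h)-\log m$.

For all other pairs, (2) holds with $m=Ae^{At}\gamma$. By \eqref{eq gauss}, $\E\gamma^{20}\leq(1-\frac1{5d})^{-d/2}\leq2$. The probability that a pair is not good is thus at most $e^{-\lambda^{1/4}}+2\lambda^{-5}\leq3\lambda^{-5}$. Since $\E[(Ae^{At}\gamma)^2]\leq4A^2$, the Cauchy--Schwarz inequality shows that these pairs contribute at most $4A\lambda^{-5/2}\leq\delta$ to the expectation of $m$.
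\end{proof}

\begin{lemma}\label{lemma powers}
For $n\geq1$ and $F\in\A^L_\theta$,
\[
\|\K^nF\|_{\A^{L+1}_{\theta/2}}\leq C\lambda^{26}\,n^2\Big(1-\frac1{8\lambda}\Big)^n\,\nn{F}_\theta.
\]
\end{lemma}

\begin{proof}
Let $(t_j,v_j)$ be independent copies of $(t,v)$. Set $m_j=m(t_j,v_j)$, $y_0=0$ and $y_j=v_1+\dots+v_j$. Then
\begin{equation}\label{eq paths}
\K^nF(x)=\E\Big[F(x+y_n)\prod_{j=1}^nk_{t_j,v_j}(x+y_{j-1})\Big].
\end{equation}

We first fix the path. Each factor of type (1) in Lemma \ref{lemma step} equals $m_j(e^{\Theta_j}+e^{\overline\Theta_j})/2$. Up to the numbers $m_j$, their product is an average of functions $e^\Theta$, where $\Theta$ is a sum of at most $n$ translates of the $\Theta_j$ or their conjugates. We have $\Re\Theta\leq0$. By Lemma \ref{lemma algebra}(2), the real and imaginary parts of $\Theta$ have norm at most $3n\lambda^{13}$ in $X^{L+1}$. Fix a Schwartz function $\Phi$ with $\Phi(s)=e^s$ for $s\leq0$. Then
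\[
e^\Theta=\int_\R\widehat\Phi(s)\,e^{i(s\Re\Theta+\Im\Theta)}\d s,\qquad\text{so}\qquad\|e^\Theta\|_{\A^{L+1}_{\theta/2}}\leq C\lambda^{26}n^2.
\]
For $F$ and the factors of type (2), we use the second inequality in Lemma \ref{lemma algebra}(2). The integrand in \eqref{eq paths} therefore has norm at most $C\lambda^{26}n^2\nn{F}_\theta\prod_jm_j$ in $\A^{L+1}_{\theta/2}$.

The integrand vanishes at $x$ unless all points $x+y_j$ lie in $\Omega$. It thus vanishes identically unless the first coordinates $y_j^1$ all lie in $[-2,2]$. The first coordinate $v^1$ of a step has the Laplace distribution with $\E e^{isv^1}=\lambda/(\lambda+s^2)$ and $\P(|v^1|>1)=e^{-\sqrt\lambda}$. For $|s|\leq2$ we have $\cos(s/2)\geq1/2$, and hence
\begin{align*}
\E\Big[m\,\cos\Big(\frac{s+v^1}2\Big)1_{\{|s+v^1|\leq2\}}\Big]&\leq\E\cos\Big(\frac{s+v^1}2\Big)+\P\big(|s+v^1|>\pi\big)+3\delta\\
&\leq\frac{4\lambda}{4\lambda+1}\cos\frac s2+e^{-\sqrt\lambda}+3\delta\leq\Big(1-\frac1{8\lambda}\Big)\cos\frac s2.
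\end{align*}
By induction, $\E\prod_jm_j1_{\{|y_j^1|\leq2\}}\leq2(1-\frac1{8\lambda})^n$. We conclude by \eqref{eq integral}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem main}]
By linearity, we may assume that $\|f\|_{X^{L,6}}+\|g\|_{X^{L,8}}=1$.

\emph{Step 1: Reduction to a source in $Y$.} The function $f_0=f-\cL g$ satisfies $\nn{\partial^\alpha f_0}_1\leq M^C$ for $|\alpha|\leq6$. By Lemma \ref{lemma taylor}, the function $u_0=g+T_\theta f_0$ equals $g$ on $\partial\Omega$, has norm $\nn{u_0}_{\theta,\Omega}\leq M^C$, and
\[
f_1:=f-\cL u_0=\eta^2f_0+N_\theta f_0.
\]
Using \eqref{eq Y}, we find
\[
\|f_1\|_Y\leq A+M^C\sum_{r<4\theta}\Big(\frac\theta{r_*}\Big)^2\Big(\frac r\theta\Big)^3\leq A.
\]
Let $B=\lambda\eta^2\widehat Q$. By Lemma \ref{lemma series}, every bounded solution $\phi$ of $\phi-B\phi=f_1$ gives the solution
\begin{equation}\label{eq solution}
u=u_0+\widehat U\phi.
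\end{equation}
Integrating the bounds of Lemmas \ref{lemma whitney} and \ref{lemma series} in $t$ and $v$ shows that
\begin{equation}\label{eq operators}
\|\widehat\Psi\phi\|_Y+\|\eta\,\widehat Q\phi\|_Y+\nn{\widehat U\phi}_{\theta,\Omega}\leq A\|\phi\|_Y\qquad\text{for }\phi\in Y.
\end{equation}

\emph{Step 2: Two additional layers.} Set $F=\lambda\eta\,\widehat Qf_1$ and $w=\sum_{n\geq0}\K^nF$. By Lemma \ref{lemma powers}, the series converges in $\A^{L+1}_{\theta/2}$ and $w$ has norm at most $\lambda^C$. The function $\phi=f_1+\eta w$ satisfies $B\phi=\eta F+\eta\K w=\eta w$, so $\phi-B\phi=f_1$. By \eqref{eq solution},
\[
u=u_0+\widehat Uf_1+\int_0^\infty\int_{\R^d}e^{-\lambda t}\,(U_{t,v}\eta)\;w(\cdot+v)\d v\d t\qquad\text{in }\Omega.
\]
We bound $U_{t,v}\eta$ by \eqref{eq series 1} and multiply in the algebra $\A^{L+1}_{\theta/2}$. It follows that $u$ agrees on $\Omega$ with an element of this algebra of norm at most $\lambda^C$. Lemma \ref{lemma algebra}(2), applied with $L+1$ in place of $L$, gives $\|u\|_{\W^{L+2}(\overline\Omega)}\leq12\,\theta^{-2}\lambda^C$. Since $\lambda=M^{C_0}$, this is \eqref{eq main}.

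\emph{Step 3: One additional layer.} In this step, constants may depend on $d$ and $\rho$. We claim that $B=\lambda\eta^2\widehat q\,(I+\widehat\Psi)$ is compact on $Y$. By Lemma \ref{lemma whitney}, the contribution of the times $t\notin[\tau,1/\tau]$ to $\eta^2\widehat q$ tends to zero in operator norm as $\tau\to0$. The remaining part maps $\phi$ to $\eta^2(x)\,\Phi_\phi(x,\rho(x))$, where
\[
\Phi_\phi(x,s)=\int_\tau^{1/\tau}e^{-\lambda t}\int_\Omega p_t(y-x)\,\Big[1-\exp\Big(-\frac{s\rho(y)}{t\,a(y)}\Big)\Big]\,\phi(y)\d y\d t.
\]
On compact subsets of $\R^{d+1}$, every derivative of $\Phi_\phi$ is bounded by a multiple of $\sup|\phi|$. After multiplication by a fixed cut-off function, $\phi\mapsto\Phi_\phi$ is therefore a compact map from $Y$ to $C^{d+4}$. On the cube, each coordinate $x_j$ agrees with $\sigma(x_j+1)-\sigma(x_j-1)-1\in X^L$. By \eqref{eq fourier} with $m=d+1$ and \eqref{eq Y}, the $C^{d+4}$-norm of $\Phi_\phi$ controls $\|\eta^2\,\Phi_\phi(\cdot,\rho)\|_Y$. This proves the claim.

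If $\phi\in Y$ satisfies $\phi=B\phi$, then $\phi=B^{n+1}\phi=\eta\,\K^n(\lambda\eta\,\widehat Q\phi)$ for all $n$, so $\phi=0$ by Lemma \ref{lemma powers}. By the Fredholm alternative, $\phi-B\phi=f_1$ has a solution in $Y$. Then \eqref{eq solution} and \eqref{eq operators} show that $\nn{u}_{\theta,\Omega}<\infty$, and $u\in\W^{L+1}(\overline\Omega)$ by Lemma \ref{lemma algebra}(2).
\end{proof}

\section{On the need for depth}\label{section depth}

\subsection{A counterexample with smooth data}

The counterexample on the ball in \cite{source} uses the kink of a ReLU neuron, which our assumptions exclude. In high dimension, the curvature of the boundary forces an additional layer for smoother data as well. We average over rotations, as is done for radial Barron functions in \cite{bump}.

\begin{lemma}
For every $d\geq23$, there are $\rho$, $M$ and $g$ which satisfy the assumptions of Theorem \ref{theorem main} with $L=1$ and $V=f=0$, such that $u\notin\W^1(\overline\Omega)$.
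\end{lemma}

\begin{proof}
In this proof, constants may depend on $d$ and $\Omega$. Write $x=(x_1,x')$. Let $\Omega\subseteq[-1,1]\times\{|x'|<1\}$ be a $C^\infty$-domain which agrees with the cylinder $\{|x'|<1\}$ for $|x_1|\leq1/2$. It has a smooth non-degenerate defining function $\rho$ which is constant outside of a compact set, so the assumptions on $\rho$ hold for some $M$.

Suppose that the harmonic extension of every $g\in X^{1,8}$ lies in $\W^1(\overline\Omega)$. By the maximum principle and the closed graph theorem, the extension operator is bounded. By \eqref{eq cos}, the extension $u_n$ of $\cos(nx_1)$ then has Barron norm at most $Cn^{10}$.

Let $\pi^0$ be the uniform distribution on $S^{d-2}$ and set
\[
I_n(x')=\frac1{c_n}\int_{S^{d-2}}\cosh(n\,\nu^Tx')\,\pi^0(\mathrm d\nu),\qquad c_n=\int_{S^{d-2}}\cosh(n\nu_1)\,\pi^0(\mathrm d\nu)\leq Ce^nn^{-\frac{d-2}2}.
\]
The function $u_n-\cos(nx_1)I_n(x')$ is harmonic, bounded by $2$ and vanishes on the cylindrical part of $\partial\Omega$. By boundary Schauder estimates \cite[Chapter 6]{gt}, each of its derivatives is bounded on the disk $D=\{x_1=0,\,|x'|\leq1\}$, uniformly in $n$. Its Barron norm on $D$ is therefore bounded, and $\|I_n\|_{\W^1(D)}\leq Cn^{10}$.

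Write $I_n(x')=\int\sigma(w^Tx'+b)\d\mu$ with a signed measure $\mu$ of mass at most $Cn^{10}$ on $\{|w|_{\ell^1}+|b|\leq1\}$. Averaging over rotations gives $I_n(x')=\int h(\nu^Tx')\,\pi^0(\mathrm d\nu)$, where $h$ is the even part of $s\mapsto\int\sigma(|w|s+b)\d\mu$. In particular $|h(1)|\leq Cn^{10}$. For $|x'|=r$, this average is a constant multiple of $r^{3-d}\int_0^rh(s)(r^2-s^2)^{(d-4)/2}\d s$. Abel's integral equation has at most one continuous solution, so $h(s)=\cosh(ns)/c_n$ on $[0,1]$. We conclude that $n^{(d-2)/2}\leq Cn^{10}$ for all $n$, which is false for $d\geq23$.
\end{proof}

\subsection{Open questions}

For Barron data in high dimension, one additional layer is thus necessary and sufficient for a finite norm. We do not know whether the second additional layer is needed for a polynomial bound, since the compactness argument above gives no estimate. The polynomial bound itself rests on the domination \eqref{eq domination} of the heat kernel by a translation-invariant probability density. This is lost for Neumann boundary conditions and for variable coefficients of first or second order, and Theorem \ref{theorem main} makes no statement about these cases.

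\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lemma taylor}]
Let $s=\rho/\ell$ and $\psi_0=\chi(s)\phi$. For $j=0,1,2$, define successively
\[
\omega_j=\frac{\psi_j}a,\qquad w_j=-\frac{\ell^2s^{j+2}\,\omega_j}{(j+1)(j+2)}
\]
and
\[
\psi_{j+1}=\ell\,\omega_j-\frac{\ell\,(\Delta\rho)\,\omega_j+2\ell\,\nabla\rho\cdot\nabla\omega_j}{j+1}+\frac{s\,\ell^2\,\cL\omega_j}{(j+1)(j+2)}.
\]
By the product rule,
\[
\cL w_j=s^j|\nabla\rho|^2\omega_j+s^{j+1}\,\frac{\ell\,(\Delta\rho)\,\omega_j+2\ell\,\nabla\rho\cdot\nabla\omega_j}{j+1}-\frac{s^{j+2}\ell^2\,\cL\omega_j}{(j+1)(j+2)}.
\]
Since $|\nabla\rho|^2=a-\ell s$, this equals $s^j\psi_j-s^{j+1}\psi_{j+1}$. The identity of the lemma holds with $T_\ell\phi=w_0+w_1+w_2$ and $N_\ell\phi=s^3\psi_3$.

In the recursion, every derivative of $\omega_j$ comes with a factor $\ell$, and $\ell\partial_is=\partial_i\rho$. In total, the coefficients consist of at most $Cd^C$ monomials of bounded degree and with bounded coefficients. Each monomial is the product of one factor $s^j\chi^{(i)}(s)$ with factors of the form $\ell$, $1/a$, $\partial^\alpha\rho$ with $|\alpha|\leq7$ and $\partial^\alpha V$ with $|\alpha|\leq4$. On $\Omega$ we have $s>0$, so the first factor agrees there with a compactly supported smooth function of $s$. It vanishes for $s\geq2$, and $j\geq2$ in the case of $c_\alpha$. By Lemma \ref{lemma algebra}, every factor has norm at most $M^C$.
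\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma parametrix}]
(1) Write $a=a(y)$. Since $\nabla_xp_t=\frac v{2t}\,p_t$, we have
\begin{align*}
(\partial_t-\Delta)(p_t\cE)&=p_t\,\Big(\partial_t-\Delta-\frac vt\cdot\nabla\Big)\cE\\
&=p_t\,\cE\,\frac{\rho(y)}{at^2}\,\Big[\rho(x)+v\cdot\nabla\rho(x)-\frac{\rho(y)\,|\nabla\rho(x)|^2}a+t\,\Delta\rho(x)\Big].
\end{align*}
We introduce the remainders
\begin{align*}
R_1&=\frac{\rho(y)-\rho(x)-v\cdot\nabla\rho(x)}t=\int_0^1(1-s)\,z^TD^2\rho(x+sv)\,z\d s,\\
R_2&=\frac{|\nabla\rho(y)|^2-|\nabla\rho(x)|^2}{\sqrt t}=2\int_0^1z^T\big(D^2\rho\,\nabla\rho\big)(x+sv)\d s.
\end{align*}
By Lemma \ref{lemma algebra} and \eqref{eq integral}, $\nn{R_j}_1\leq\Lambda^C$. As $a-|\nabla\rho(x)|^2=\sqrt t\,(\zeta+R_2)$, the square bracket equals $t\,[\Delta\rho(x)-R_1+\zeta(\zeta+R_2)/a]$. This is the claimed formula for $S$ with
\[
h_1=\frac{\Delta\rho(x)-R_1}a,\qquad h_2=\frac{R_2}{a^2},\qquad h_3=\frac1{a^2}.
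\]
From $|\xi-\zeta|\leq\Lambda$ we obtain $\zeta\leq\Lambda+\sqrt{\xi\zeta}$, and thus $\zeta^j\cE\leq\Lambda^C$ for $0\leq j\leq3$. Also $0\leq1-\cE\leq\min\{1,M(\zeta+\Lambda)\zeta\}$. The pointwise bound follows.

(2) On $\Sigma$ we have $0\leq\xi\leq2$ and $0\leq\zeta\leq2+\Lambda$. Since $\ell\leq\sqrt t$, we also have $\ell\,\|\rho/\sqrt t\|_{X^L}\leq M$. By Lemma \ref{lemma algebra}(3), the functions $\zeta$, $1/a$, $\cE$ and $(1-\cE)/\xi$ are bounded by $\Lambda^C$ in the norm $\nn{\cdot}_{\ell,\Sigma}$. The operator $D_i=\sqrt t\,\partial_{x_i}$ annihilates $\zeta$ and $a$, and
\begin{gather*}
D_ip_t=\tfrac12z_i\,p_t,\qquad D_iz_j=-\delta_{ij},\qquad D_i\cE=-\frac{\zeta\,\partial_i\rho(x)}a\,\cE,\\
D_iR_1=-z\cdot\nabla\partial_i\rho(x),\qquad D_iR_2=-\partial_i|\nabla\rho|^2(x).
\end{gather*}
For $|\alpha|\leq6$, the functions $D^\alpha q_t/p_t$ and $\sqrt t\,D^\alpha S_t/p_t$ are therefore sums of at most $Cd^C$ monomials of bounded degree in $\sqrt t$, $z$, $\zeta$, $1/a$, $\cE$, $R_1$, $R_2$, the derivatives of $\rho$ up to order eight and those of $V$ up to order six. Their norms are at most $\Lambda^C$. Since $\ell\partial_i=(\ell/\sqrt t)D_i$, this proves the estimate for $S$. For $\alpha\neq0$ it also gives
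\[
\nn{(\ell\partial)^\alpha q_t}_{\ell,\Sigma}\leq\Lambda^C\,\frac\ell{\sqrt t}\,p_t(v).
\]
The same holds for $\alpha=0$, because $1-\cE=\frac\ell{\sqrt t}\cdot\frac{\rho(x)}\ell\cdot\frac{1-\cE}\xi$ and $0\leq\rho/\ell\leq2$ on $\Sigma$. It remains to note that $\lambda\ell\leq\lambda\theta\leq1$.

(3) Let $\mu\geq2$, and write $q_t\phi$ and $S_t\phi$ for the integrals of the kernels against $\phi$. The function $q_t\phi$ is continuous on $\overline\Omega$, vanishes on $\partial\Omega$ and is bounded by $\sup|\phi|$. By dominated convergence, $\int_0^\infty e^{-\mu t}q_t\phi\d t$ is continuous and vanishes on $\partial\Omega$ as well. Integration by parts in time gives
\[
(\mu+\cL)\int_\tau^\infty e^{-\mu t}\,q_t\phi\d t=e^{-\mu\tau}\,q_\tau\phi-\int_\tau^\infty e^{-\mu t}\,S_t\phi\d t.
\]
As $\tau\to0$, the integral $\int_\Omega p_\tau\cE\d y$ tends to zero locally uniformly in $\Omega$. Hence $q_\tau\phi\to\phi$ in $L^1_{loc}(\Omega)$. The last integral converges by (1) and \eqref{eq gauss}. For $\mu=\lambda$ we obtain the first claim.

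The Laplace transform of $P$ at $\mu$ is the inverse of $\mu+\cL$ with zero boundary values. We have thus shown that $q$ and $P-P*S$ have the same Laplace transform for all $\mu\geq2$. They therefore agree almost everywhere.
\end{proof}

\end{document}
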